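# A One-Iteration Proof of the Convergence Rate of Adaptive Conditional Gradient-based Bilevel Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a simpler proof of Giang's convergence theorem for the adaptive conditional gradient-based bilevel optimisation (ACG-BiO) method, which bounds both optimality gaps by $O(1/K)$ after $K$ iterations. The usual analysis derives a recurrence from the descent lemma and then solves it. We instead inspect a single iteration, the one at which the gap times the iteration number is largest. Three inequalities at that iteration give the rate for both levels, without the descent lemma and without a recurrence to solve.

## 1 Introduction

### 1.1 Problem Description

When a convex function has several minimisers, a second objective can be used to choose among them. This leads to the simple bilevel problem

$$\begin{aligned}\min_{x\in\mathbb R^n}\quad & f_{\text{upper}}(x)\\ \text{s.t.}\quad & x\in\arg\min_{z\in S} f_{\text{lower}}(z),\end{aligned}\tag{1}$$

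in which both objectives are smooth and convex on the compact convex set $S$. The feasible set of (1) is only known implicitly, so the iterates of a method may lie outside it. An analysis must therefore control both objectives.

### 1.2 Related Literature

Jiang et al. [9] adapted the conditional gradient (CG) method [3] to problem (1) by replacing the lower-level solution set with a half-space cut of $S$. Their lower-level bound contains a fixed tolerance. Giang [5] removed it by letting the cut depend on improving estimates of the lower-level optimal value. The resulting ACG-BiO method is the subject of [5, Theorem 3.7], the theorem we reprove. Its original proof applies the descent lemma, weights the resulting recurrence and sums it, once for each level. Giang-Tran et al. [6] later analysed a regularised method along the same lines.

The closest single-level result is that of Jaggi [8], who allows oracle errors of order $1/k$ and solves the recurrence by induction. Other analyses use weighted sums [4, 7], a potential function [2], or regret bounds [1]. Each of them accumulates an estimate over the whole run.

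### 1.3 Contribution and Outline

The method and its rates are due to Giang [5]. Our contribution is the proof.

1. Firstly, we obtain the rate from one extremal iteration (Proposition 3.2). The estimate uses only the tangent inequality and the definition of a Lipschitz gradient. There is no bound to guess and no sum to evaluate.
2. Secondly, we deduce all of [5, Theorem 3.7], treating the two levels together. Both gaps are shown to converge to zero without the error bound assumed for this purpose in [5].
3. Thirdly, we show that the same proposition gives the rates of [5, Theorem 5.7] for unbounded regions, which are derived separately in [5].

Examining an extremal index is the familiar device behind discrete maximum principles. We are not aware of an earlier proof of the CG rate by this route. The supporting steps are known and are credited where they appear.

Section 2 fixes the assumptions, and Section 3 presents the method and the complete proof. Section 4 treats unbounded regions and is not needed for the main theorem.

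## 2 Preliminaries

### 2.1 Assumptions and Definitions

Throughout, $\|\cdot\|$ is any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The index $i$ ranges over $\{\text{upper},\text{lower}\}$.

**Assumption 1.** The set $S$ is non-empty, compact and convex, with diameter $D$. Each $f_i$ is convex and continuously differentiable on $S$, and
$$\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L_i\|x-y\|,\quad\forall x,y\in S.$$

**Definition 1.** Let $\chi_1^*$ and $f^*_{\text{lower}}$ be the solution set and optimal value of the lower-level problem. Let $\chi_2^*$ and $f^*_{\text{upper}}$ be those of problem (1). The *gaps* are the functions $h_i:=f_i-f_i^*$.

By continuity and compactness, both solution sets are non-empty and compact. We fix $x^*\in\chi_2^*$, so that $h_{\text{upper}}(x^*)=h_{\text{lower}}(x^*)=0$. The gap $h_{\text{upper}}$ may be negative outside $\chi_1^*$, and the following Hölderian error bound serves only to bound it from below.

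**Assumption 2.** There are $\alpha>0$ and $r\ge1$ such that
$$\frac{\alpha}{r}\operatorname{dist}(x,\chi_1^*)^r\le h_{\text{lower}}(x),\quad\forall x\in S.$$

Every differentiable convex function $h$ on $S$ satisfies the *tangent inequality*
$$h(x)+\langle\nabla h(x),y-x\rangle\le h(y),\quad\forall x,y\in S.\tag{2}$$
To see this, let $t\downarrow0$ in $[h(x+t(y-x))-h(x)]/t\le h(y)-h(x)$.

### 2.2 Conditional Gradient Method

To minimise a single function $f$ over $S$, the CG method picks $s_k\in\arg\min_{s\in S}\langle\nabla f(x_k),s\rangle$ and sets
$$x_{k+1}=x_k+\frac{2}{k+2}(s_k-x_k).\tag{3}$$
The iterates stay in $S$ by convexity. The methods below keep this update and change only the choice of $s_k$.

## 3 Adaptive Conditional Gradient-based Bilevel Optimisation Method

### 3.1 The Method

> **Algorithm 1:** [Giang [5]] ACG-BiO with stepsizes $2/(k+2)$.
>
> **Data:** $x_0\in S$, supports $\{\beta_k\}_k$, residuals $\{\gamma_k\}_k$
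>
> **Result:** sequence $\{x_k\}_k$
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Form $\chi_{1,k}:=\{s\in S\mid f_{\text{lower}}(x_k)+\langle\nabla f_{\text{lower}}(x_k),s-x_k\rangle\le\beta_k\}$.
> 2. Find $s_k\in\chi_{1,k}$ with $\langle\nabla f_{\text{upper}}(x_k),s_k\rangle\le\min_{s\in\chi_{1,k}}\langle\nabla f_{\text{upper}}(x_k),s\rangle+\gamma_k$.
> 3. Compute $x_{k+1}$ by (3).

As in [5], the errors are non-negative and of order $1/k$. That is, for some $c\ge0$ and all $k\ge0$,
$$0\le\beta_k-f^*_{\text{lower}}\le\frac{c}{k+1},\qquad 0\le\gamma_k\le\frac{c}{k+1}.\tag{4}$$

We first note that the cut retains $x^*$, as observed in [5, 9], and that both levels then obey the same inequality.

**Lemma 3.1.** *Under Assumption 1 and condition (4), we have $x^*\in\chi_{1,k}$, so Algorithm 1 is well defined. Moreover, both $h=h_{\text{lower}}$ and $h=h_{\text{upper}}$ satisfy*
$$h(x_k)+\langle\nabla h(x_k),s_k-x_k\rangle\le\frac{c}{k+1}.\tag{5}$$

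*Proof.* By (2), both gaps satisfy $h(x_k)+\langle\nabla h(x_k),x^*-x_k\rangle\le0$. For the lower level, this gives $x^*\in\chi_{1,k}$ because $\beta_k\ge f^*_{\text{lower}}$, and (5) follows from $s_k\in\chi_{1,k}$ and (4). For the upper level, since $x^*\in\chi_{1,k}$, replacing $x^*$ by $s_k$ increases the left-hand side by at most $\gamma_k$. □

### 3.2 Convergence Analysis

The next proposition is the core of the proof. It requires no sign condition on $h$.

**Proposition 3.2.** *Let $h$ be convex with $L$-Lipschitz gradient on a convex set $S$, and let $K\ge1$ and $c\ge0$. Suppose that, for $0\le k<K$, the points $x_k,s_k\in S$ satisfy (3), (5) and $\|s_k-x_k\|\le D$. Then*
$$K\,h(x_K)\le 2c+4LD^2.$$

*Proof.* Choose $j\in\{0,\dots,K\}$ maximising $j\,h(x_j)$. If $j=0$, then $K\,h(x_K)\le0$ and we are done. Otherwise write $j=k+1$. Then

$$\begin{aligned}
h(x_{k+1})&\le 2h(x_k)+(k+2)\,[h(x_{k+1})-h(x_k)]\\
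&\le 2h(x_k)+2\langle\nabla h(x_{k+1}),s_k-x_k\rangle\\
&\le\frac{2c}{k+1}+\frac{4LD^2}{k+2}.
\end{aligned}$$

The first line rearranges $k\,h(x_k)\le(k+1)h(x_{k+1})$, which holds by maximality. The second is the tangent inequality at $x_{k+1}$, combined with (3). The third follows from (5) and $\|\nabla h(x_{k+1})-\nabla h(x_k)\|_*\le 2LD/(k+2)$. Hence $K\,h(x_K)\le(k+1)h(x_{k+1})\le2c+4LD^2$. □

**Theorem 3.3** (Giang [5, Theorem 3.7]). *Suppose that Assumption 1 and condition (4) hold. Let $\{x_k\}_k$ be generated by Algorithm 1, and put $C_i:=2c+4L_iD^2$.*

1. *For every $K\ge1$,*
$$f_{\text{upper}}(x_K)-f^*_{\text{upper}}\le\frac{C_{\text{upper}}}{K},\qquad f_{\text{lower}}(x_K)-f^*_{\text{lower}}\le\frac{C_{\text{lower}}}{K}.$$
2. *The sequence $\{x_k\}_k$ has an accumulation point, every accumulation point solves (1), and both gaps converge to zero.*
3. *If Assumption 2 also holds and $G:=\max_{x\in S}\|\nabla f_{\text{upper}}(x)\|_*$, then for every $K\ge1$,*
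$$f_{\text{upper}}(x_K)-f^*_{\text{upper}}\ge-G\left(\frac{r\,C_{\text{lower}}}{\alpha K}\right)^{1/r}.$$

*Proof.* By Lemma 3.1, Proposition 3.2 applies to both gaps. This proves the first claim.

Since $S$ is compact, accumulation points exist. By continuity and the first claim, any such point $\bar x$ has $h_{\text{lower}}(\bar x)\le0$ and $h_{\text{upper}}(\bar x)\le0$, which means that $\bar x\in\chi_2^*$. Both gaps thus vanish at every accumulation point, so by compactness they converge to zero.

Finally, let $v$ be a point of $\chi_1^*$ nearest to $x_K$. Since $h_{\text{upper}}(v)\ge0$, the tangent inequality at $v$ and Assumption 2 give
$$h_{\text{upper}}(x_K)\ge\langle\nabla f_{\text{upper}}(v),x_K-v\rangle\ge-\|\nabla f_{\text{upper}}(v)\|_*\left(\frac r\alpha\,h_{\text{lower}}(x_K)\right)^{1/r}.\tag{6}$$
The third claim now follows from the first. □

**Remark 3.1.** Estimate (6) is due to Jiang et al. [9, Proposition 1] and is also used in [5]. Using compactness in place of an error bound to get convergence of the upper-level gap follows Giang-Tran et al. [6, Theorem 2.5].

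**Remark 3.2.** The theorem in [5] is stated with unspecified constants. Under (4), its proof yields $(2c+2L_iD^2)/(K+1)$. Our factor $4$ is the usual cost of replacing the descent lemma, $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$, by the tangent at the new point. Using that lemma for the second line of our chain gives $(2c+2L_iD^2)/K$.

**Remark 3.3.** The residual condition is written in [5] as $\gamma_k\le O(1/K)$. If $K$ is read as a fixed horizon, the rates above still hold, because they use (4) only for $k<K$, where $c/K\le c/(k+1)$.

## 4 ACG-BiO Method on an Unbounded Feasible Region

### 4.1 The Method

We now keep the conditions on the objectives, but assume only that $S$ is closed and convex and that (1) has a solution $x^*$. Let $\Delta_0\subseteq\Delta_1\subseteq\cdots$ be compact sets that contain $x_0$, cover $\mathbb R^n$ and have diameters $\sigma_k>0$. The unbounded variant of Giang [5] runs Algorithm 1 with $\chi_{1,k}\cap\Delta_k$ in place of $\chi_{1,k}$, and takes $s_k=x_k$ when this set is empty.

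### 4.2 Convergence Analysis

**Theorem 4.1** (Giang [5, Theorem 5.7]). *In this setting, suppose that*
$$0\le\beta_k-\min_{S\cap\Delta_k}f_{\text{lower}}\le O(\sigma_k^2/k),\qquad0\le\gamma_k\le O(1/k).$$
*Then $h_i(x_K)\le O(\sigma_K^2/K)$ for both levels. Under Assumption 2, we also have*
$$h_{\text{upper}}(x_K)\ge-O\big((\sigma_K^{2+r}/K)^{1/r}\big),$$
*so both gaps converge to zero if $\sigma_K^{2+r}/K\to0$.*

*Proof.* Choose $k_0$ with $x^*\in\Delta_{k_0}$. For $k\ge k_0$, we have $\min_{S\cap\Delta_k}f_{\text{lower}}=f^*_{\text{lower}}$. As $\sigma_k\ge\sigma_0>0$, the proof of Lemma 3.1 bounds the left-hand side of (5) by $M\sigma_k^2/(k+1)$ for some constant $M\ge0$. Enlarge $M$ to cover the finitely many $k<k_0$.

For $k\le K$, the points $x_k$ and $s_k$ lie in the convex hull of $\Delta_K$, which has diameter $\sigma_K$. Proposition 3.2 with $c=M\sigma_K^2$ and $D=\sigma_K$ gives the first claim.

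For $K\ge k_0$, let $v$ be a point of the closed set $\chi_1^*$ nearest to $x_K$. Then $\|v-x^*\|\le2\|x_K-x^*\|\le2\sigma_K$, so $\|\nabla f_{\text{upper}}(v)\|_*=O(\sigma_K)$ by Lipschitz continuity. Substituting this and the first claim into (6) completes the proof. □

## 5 Conclusion

In this paper, we reproved the convergence theorem for the ACG-BiO method in full, including inexact linear minimisation, optimality of accumulation points and the bound under Hölderian growth. Both levels satisfy the same tangent estimate, and applying it at the iteration where $k\,h(x_k)$ is largest gives the rate. The same argument covers unbounded regions. We have not considered the variant in [5] that uses a weak separation oracle.
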